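# ON THE GLOBAL CONVERGENCE OF A MODIFIED SQP ALGORITHM THAT NEEDS TO LINEARIZE ONLY THE MOST VIOLATED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential quadratic programming (SQP) algorithm of B. Liu allows its subproblem to contain any set of constraints that includes the most violated ones, but its convergence theorem requires all constraints from some iteration on. We remove this requirement by changing the step and the multiplier estimate at those iterations where an omitted constraint causes the trial point to be rejected. The new step decreases the $l_\infty$ penalty function and uses no stored, sampled or nearly active gradients. For continuously differentiable data, bounded iterates, bounded and uniformly positive definite matrices, and under the extended Mangasarian–Fromovitz constraint qualification, every accumulation point is a KKT point. The constraints may form an infinite compact family. If, in addition, the gradients are locally Lipschitz and the objective and the constraint violation are subanalytic, the whole sequence converges. A linear example shows that the unmodified algorithm can fail even when only one constraint is omitted per iteration.

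*AMS Mathematics Subject Classification:* 90C30, 90C34, 90C55, 65K05.

*Key words and phrases:* Sequential quadratic programming, working set, jamming, $l_\infty$ penalty function, global convergence.

## 1. Introduction

This paper deals with the problem

$$(P)\qquad \min\ f(x)\quad \text{s.t.}\quad g_i(x)\le 0,\ \ i\in T, \tag{1}$$

where $T=\{1,\dots,m\}$ or, more generally, $T$ is a compact metric space. We always assume that $f:R^n\to R$ is continuously differentiable, and that $g_i(x)$ and its gradient $g_i'(x)$ are continuous in $(x,i)$. Put

$$p(x)=\max_{i\in T}[g_i(x)]_+,\qquad I(x)=\{i\mid g_i(x)=p(x)\},\qquad \psi_\beta(x)=f(x)+\beta p(x).$$

Thus $I(x)$ consists of the most violated constraints, or of the active ones when $x$ is feasible.

At an iterate $x^k$, the SQP algorithm of Liu [11] solves

$$\begin{array}{ll}\min & \langle f'(x^k),d\rangle+\frac12\langle H^kd,d\rangle+\beta_kt\\ \text{s.t.} & g_i(x^k)+\langle g_i'(x^k),d\rangle\le t,\ \ i\in I_k,\qquad t\ge0,\end{array} \tag{2}$$

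and makes an Armijo search on $\psi_{\beta_k}$; see Solodov [17] for a closely related method. The index set is any closed set with

$$I(x^k)\subset I_k\subset T. \tag{3}$$

Small index sets save gradient evaluations and keep (2) small. The analysis uses two conditions.

**(A)** *The matrices $H^k$ are symmetric and $\rho_2E\succeq H^k\succeq\rho_1E$ for all $k$, where $\rho_2\ge\rho_1>0$.*

**(EMFCQ at $x$)** *There is $z\in R^n$ with $\langle g_i'(x),z\rangle<0$ for all $i$ such that $g_i(x)\ge0$.*

Theorem 2.7 of [11] concerns finite $T$. It assumes (A), EMFCQ at every point, bounded iterates, and **$I_k=T$ for all large $k$**. It concludes that the multipliers are bounded and that every primal-dual accumulation point is a KKT point. So the freedom in (3) may be used only finitely often.

The obstacle is jamming. A descent method that sees only the active pieces of a nonsmooth function can converge to a nonstationary point. This was shown by Wolfe [18] for exact line searches and by Asl and Overton [1] for Armijo–Wolfe searches. Xie [19] recently showed it for BFGS directions.

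The usual remedies put more information into the search direction. Pshenichnyj [13] and Schittkowski [16] include all nearly active constraints. Zhou and Tits [21] and Lawrence and Tits [10] keep the constraints that had positive multipliers and add one that cut the previous step. Bundle methods store or aggregate earlier gradients [9, 18], and Curtis and Overton [6] sample gradients near the iterate. The subgradient method needs none of this, but it gives up descent. Its analysis in [7] also uses a Sard-type condition, which $C^1$ data need not satisfy.

We show that jamming can be prevented by the step length, without such information and without giving up descent. The idea is to take a long step that decreases the penalty function *only slightly*. For example, let $F(x)=a|x_1|+x_2$ with $a>1$, the function studied in [1]. A gradient step that ends on the level where it began multiplies $|x_1|$ by $(a^2+1)/(a^2-1)$, so it moves away from the kink. Our results are the following.

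1. For the modified algorithm, with averaged multipliers, the conclusion of [11, Theorem 2.7] holds for **every** sequence of index sets satisfying (3), including $I_k=I(x^k)$ (Theorem 2.7 below). We assume (A), bounded iterates and EMFCQ at their accumulation points, and $T$ may be infinite. For $I_k=T$ the algorithm is exactly Liu's, so his theorem is a special case.
2. If, moreover, the gradients are locally Lipschitz uniformly in $i$, and $f$ and $p$ are subanalytic, then the whole sequence converges (Theorem 2.9). Bolte and Pauwels [4] proved results of this kind for SQP methods that linearize all constraints.
3. A modification is necessary. There are linear problems with $m=n$ on which Liu's algorithm fails, from an open set of starting points, for every choice of proper subsets $I_k$ (Proposition 2.11).

To our knowledge, no earlier convergence theorem for a descent method on (P) allows the search directions to use only the current gradients of $f$ and of the constraints in $I(x^k)$.

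Several ingredients come from earlier work. Steps whose decrease is proportional to their squared length occur in the derivative-free Itoh–Abe methods of Riis et al. [15], where stationarity comes from a dense supply of directions. Our multiplier estimate adapts the aggregation and locality measure of Wolfe [18] and Kiwiel [9], although here the aggregate never enters a search direction. The main new argument is Lemma 2.3(i).

Section 2 states the algorithm, proves its convergence and gives the example. Section 3 contains concluding remarks. We use the following notation.

— $\|\cdot\|$ is the Euclidean norm, $E$ is the identity matrix, $[z]_+=\max\{0,z\}$, and $1/0=+\infty$. The Clarke subdifferential of $F$ is $\partial F$.

— A *multiplier* is a finite nonnegative Borel measure $\mu$ on $T$, with total mass $\|\mu\|_1$. Convergence of multipliers means weak convergence, so bounded sequences have convergent subsequences. For finite $T$, multipliers are vectors in $R^m_+$ and integrals are sums.

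— $L(x,\mu)=f(x)+\int g_i(x)\,d\mu(i)$, and $L'(x,\mu)$ is its gradient in $x$. A *KKT point* is a pair $(x,\mu)$ with $p(x)=0$, $L'(x,\mu)=0$ and $\int g_i(x)\,d\mu=0$.

## 2. Main results

### 2.1. Model of an Algorithm

For $\|\mu\|_1\le\beta$, define

$$c_\beta(x,\mu)=\psi_\beta(x)-L(x,\mu)=\int (p(x)-g_i(x))\,d\mu+(\beta-\|\mu\|_1)p(x). \tag{4}$$

Both terms on the right are nonnegative.

The function $\psi_\beta$ is the maximum of $f$ and the functions $f+\beta g_i$, $i\in T$. By the rule for such maxima [5, Theorem 2.1], $\partial\psi_\beta(x)$ is the convex hull of the gradients of the functions that attain the maximum, and the directional derivative is its support function. That is,

$$\partial\psi_\beta(x)=\{L'(x,\mu)\mid \|\mu\|_1\le\beta,\ c_\beta(x,\mu)=0\},\qquad \psi_\beta'(x;d)=\max_{v\in\partial\psi_\beta(x)}\langle v,d\rangle. \tag{5}$$

The multipliers in (5) are supported in $I(x)$ and may be taken with finite support.

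Problem (2) has a unique solution $(d^k,t^k)$, because eliminating $t$ leaves a strongly convex function of $d$. The same rule gives a multiplier $\mu^k$ with finite support in $I_k$ such that

$$\begin{gathered}H^kd^k=-L'(x^k,\mu^k),\qquad \|\mu^k\|_1\le\beta_k,\qquad (\beta_k-\|\mu^k\|_1)t^k=0,\\ g_i(x^k)+\langle g_i'(x^k),d^k\rangle=t^k\quad\text{on the support of }\mu^k.\end{gathered} \tag{6}$$

Let $p_k(x)=\max_{i\in I_k}[g_i(x)]_+$, with $p_k=0$ if $I_k$ is empty. By (3), $p_k(x^k)=p(x^k)$. We also write

$$\Delta_k=\langle f'(x^k),d^k\rangle+\tfrac12\langle H^kd^k,d^k\rangle+\beta_k(t^k-p(x^k)),\qquad s^k=x^{k+1}-x^k.$$

**Algorithm 1**

*Initial.* Take $x^0\in R^n$, $\beta_0,\delta_1,\delta_2>0$, $\sigma\in(0,1/2)$, $\theta\in(0,1)$ and $k=0$.

*Step 1.* Take any closed $I_k$ satisfying (3) and a symmetric positive definite $H^k$. Compute $(d^k,t^k,\mu^k)$ from (2) and (6).

*Step 2.* Stop if $(d^k,t^k)=(0,0)$.

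*Step 3.* Let $\gamma$ be the largest number in $\{1,\theta,\theta^2,\dots\}$ with

$$f(x^k+\gamma d^k)+\beta_kp_k(x^k+\gamma d^k)\le\psi_{\beta_k}(x^k)+\sigma\gamma\Delta_k. \tag{7}$$

If (7) remains true with $p$ in place of $p_k$, call the iteration **free**, set $\gamma_k=\gamma$ and $x^{k+1}=x^k+\gamma_kd^k$, and go to Step 5. Otherwise call it **blocked**.

*Step 4.* Let $v^k$ be the element of least norm in $\partial\psi_{\beta_k}(x^k)$. Replace $\mu^k$ by a finitely supported multiplier that represents $v^k$ in (5). Put

$$q(\gamma)=\frac{\psi_{\beta_k}(x^k)-\psi_{\beta_k}(x^k-\gamma v^k)}{\gamma^2\|v^k\|^2}.$$

If $q(1)\ge\sigma$, set $\gamma_k=1$. Otherwise find, by bisection, $\gamma_k\in(0,1)$ with

$$\sigma\le q(\gamma_k)\le2\sigma. \tag{8}$$

Set $x^{k+1}=x^k-\gamma_kv^k$.

*Step 5.* Define a multiplier $\lambda^k$, a vector $w^k$ and a number $\ell_k$ as follows.

(a) If the iteration is free, $(\lambda^k,w^k,\ell_k)=(\mu^k,0,\|d^k\|)$.

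(b) If it is blocked, and $k=0$ or $\beta_k\ne\beta_{k-1}$, then $(\lambda^k,w^k,\ell_k)=(\mu^k,v^k,0)$.

(c) In the remaining case,

$$(\lambda^k,w^k,\ell_k)=(1-\alpha_k)\big(\lambda^{k-1},w^{k-1},\ell_{k-1}+\|s^{k-1}\|\big)+\alpha_k(\mu^k,v^k,0),$$

where, with $\tilde e_k=e_{k-1}+\|s^{k-1}\|$,

$$\alpha_k=\begin{cases}0,&\text{if }\langle w^{k-1},v^k\rangle>\tilde e_k/4,\\[2pt] \tilde e_k\big/\big(\tilde e_k+4\|v^k-w^{k-1}\|^2\big),&\text{otherwise.}\end{cases}$$

In all three cases, set $e_k=\|w^k\|^2+\ell_k$.

*Step 6.* Set

$$\beta_{k+1}=\begin{cases}\beta_k,&\text{if }\beta_k\ge\min\{1/e_k,\ \|\lambda^k\|_1+\delta_1\},\\ \beta_k+\delta_2,&\text{otherwise.}\end{cases} \tag{9}$$

Increase $k$ by one and return to Step 1.

The only constraint gradients evaluated at iteration $k$ are $g_i'(x^k)$, $i\in I_k$. If $p(x^k)>0$ and $I(x^k)=\{i\}$, then simply $v^k=f'(x^k)+\beta_kg_i'(x^k)$. Step 5 affects the iterates only through (9).

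If $I_k=T$, the iteration is free, $\lambda^k=\mu^k$ and $e_k=\|d^k\|$. It is then an iteration of Liu's algorithm.

### 2.2. Global Convergence

We say that a locally Lipschitz function $F:R^n\to R$ has **property (S)** if, for every $\bar x$,

$$\sup_{v\in\partial F(x)}\big|F(x)-F(\bar x)-\langle v,x-\bar x\rangle\big|=o(\|x-\bar x\|)\quad\text{as }x\to\bar x.$$

The first lemma is a form of Mifflin's theorem that max-functions are semismooth [12]. We include its short proof.

**Lemma 2.1.** *For each $\beta>0$, the function $\psi_\beta$ has property (S).*

*Proof.* Write $\psi_\beta=\max_j\varphi_j$, where the $\varphi_j$ are $f$ and the functions $f+\beta g_i$. The index $j$ ranges over a compact space. It suffices to consider $v=\varphi_j'(x)$ with $j$ a maximizing index at $x$. Let $r=\|x-\bar x\|$; all remainders below are uniform in $j$. First,

$$\langle v,x-\bar x\rangle=\varphi_j(x)-\varphi_j(\bar x)+o(r)\ge\psi_\beta(x)-\psi_\beta(\bar x)+o(r).$$

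Let $\bar j$ be a maximizing index at $\bar x$ that is nearest to $j$. By compactness, the distance between $j$ and $\bar j$ tends to zero with $r$. Hence

$$\langle v,x-\bar x\rangle=\langle\varphi_{\bar j}'(\bar x),x-\bar x\rangle+o(r)=\varphi_{\bar j}(x)-\varphi_{\bar j}(\bar x)+o(r)\le\psi_\beta(x)-\psi_\beta(\bar x)+o(r).\qquad\square$$

Next we check that all steps can be carried out.

**Lemma 2.2.** *Algorithm 1 is well defined, and $\psi_{\beta_k}(x^{k+1})\le\psi_{\beta_k}(x^k)$. If it stops, then $(x^k,\mu^k)$ is a KKT point. The multiplier of Step 1 satisfies*

$$-\Delta_k=\tfrac12\langle H^kd^k,d^k\rangle+c_{\beta_k}(x^k,\mu^k). \tag{10}$$

*Proof.* By (6),

$$\langle f'(x^k),d^k\rangle=-\langle H^kd^k,d^k\rangle-\beta_kt^k+\int g_i(x^k)\,d\mu^k,$$

which gives (10).

If $d^k=0$, then $t^k=p(x^k)$ and $\Delta_k=0$. For $t^k=0$, (6) gives the KKT conditions. For $t^k>0$, the iteration is free with $\gamma_k=1$.

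Let $d^k\ne0$, so that $\Delta_k<0$. For $i\in I_k$ and $\gamma\in[0,1]$,

$$[g_i(x^k)+\gamma\langle g_i'(x^k),d^k\rangle]_+\le(1-\gamma)p(x^k)+\gamma t^k.$$

Therefore

$$f(x^k+\gamma d^k)+\beta_kp_k(x^k+\gamma d^k)\le\psi_{\beta_k}(x^k)+\gamma\Delta_k+o(\gamma). \tag{11}$$

The remainder comes from linearizing $f$ and the $g_i$, so it is uniform when $x^k$, $d^k$ and $\beta_k$ range over bounded sets. In particular, (7) holds for small $\gamma$.

Suppose that the iteration is blocked. The multiplier of Step 4 is supported in $I(x^k)\subset I_k$ and satisfies $\|\mu^k\|_1p(x^k)=\beta_kp(x^k)$. Hence

$$\langle v^k,d^k\rangle\le\langle f'(x^k),d^k\rangle+\|\mu^k\|_1(t^k-p(x^k))\le\Delta_k<0,$$

and $v^k\ne0$. Since $v^k$ has least norm, (5) gives $\psi_{\beta_k}'(x^k;-v^k)=-\|v^k\|^2$. Thus $q$ extends continuously to $[0,1]$ with $q(0)=+\infty$.

If $q(1)<\sigma$, bisection keeps an interval with $q>2\sigma$ at its left end and $q<\sigma$ at its right end. By continuity these intervals cannot shrink to a point, so some midpoint satisfies (8).

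The denominator of $\alpha_k$ is positive, since $\tilde e_k=0$ implies $w^{k-1}=0\ne v^k$. The descent property is immediate from Steps 3 and 4. $\square$

We now isolate the effect of Step 4. Given a locally Lipschitz function $F$ and a sequence $\{x^k\}$, call $k$ a **long step** if $s^k=-\gamma_kv^k$ with $0\ne v^k\in\partial F(x^k)$ and $\gamma_k\in(0,1]$, and

$$F(x^k)-F(x^{k+1})\ge\sigma\|s^k\|^2,\qquad F(x^k)-F(x^{k+1})\le2\sigma\|s^k\|^2\ \text{ if }\gamma_k<1. \tag{12}$$

For $\varepsilon>0$, an **$\varepsilon$-drift** is a set $J$ of consecutive long steps for which some unit vector $u$ satisfies $\langle u,v^k\rangle\ge\varepsilon$ for all $k\in J$. Its **duration** is $\sum_{k\in J}\gamma_k$.

Part (i) of the next lemma excludes jamming. Part (ii) is akin to the local arguments used for generalized gradient methods [8].

**Lemma 2.3.** *Let $F$ have property (S), let $\{x^k\}$ be bounded, and let $\{F(x^k)\}$ be nonincreasing. Fix $\varepsilon>0$. Then:*

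*(i) every $\varepsilon$-drift is finite;*

*(ii) for each $\tau>0$, every $\varepsilon$-drift that starts late enough has duration less than $\tau$.*

*Proof.* Let $V>0$ bound the norms of the subgradients of $F$ at the iterates. For a long step and any point $y$,

$$\|x^{k+1}-y\|^2=\|x^k-y\|^2-2\gamma_k\langle v^k,x^k-y\rangle+\|s^k\|^2. \tag{13}$$

(i) Suppose that all large $k$ belong to one $\varepsilon$-drift. Then $\langle u,x^k-x^{k+1}\rangle\ge\varepsilon\gamma_k$, and boundedness shows that $\tau_k=\sum_{j\ge k}\gamma_j$ is finite. Thus $0<\tau_k\to0$, the sequence converges to some $\bar x$, and

$$\varepsilon\tau_k\le\|x^k-\bar x\|\le V\tau_k. \tag{14}$$

Eventually $\gamma_k<1$, so the upper bound in (12) gives

$$F(x^k)-F(\bar x)\le2\sigma V^2\sum_{j\ge k}\gamma_j^2\le2\sigma V^2\tau_k^2.$$

Together with (S) and (14), this yields $\langle v^k,x^k-\bar x\rangle\le\varepsilon^2\tau_k/4$ for all large $k$. Summing (13) with $y=\bar x$ from $k$ to infinity, we obtain

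$$\|x^k-\bar x\|^2\le2\sum_{j\ge k}\gamma_j\langle v^j,x^j-\bar x\rangle\le\frac{\varepsilon^2}{2}\sum_{j\ge k}\gamma_j\tau_j\le\frac{\varepsilon^2}{2}\tau_k^2.$$

This contradicts (14).

(ii) Suppose that there are $\varepsilon$-drifts $J_l=\{a_l,\dots,b_l\}$ with $a_l\to\infty$ and durations at least $\tau$. We may assume that $x^{a_l}\to\bar x$. Then $F(x^k)\ge F(\bar x)$ for all $k$.

By (S), after decreasing $\tau$, every long step with $\|x^k-\bar x\|\le2V\tau$ satisfies

$$\langle v^k,x^k-\bar x\rangle\ge-\frac{\varepsilon^2}{8V}\|x^k-\bar x\|\ge-\frac{\varepsilon^2\tau}{4}. \tag{15}$$

By (12), the sum of $\|s^k\|^2$ over all long steps is finite. On a drift, $\gamma_k\le\|s^k\|/\varepsilon$. We may therefore shorten the $J_l$ so that their durations tend to $\tau$.

For large $l$, (15) then applies to all $k\in J_l$. Summing (13) over $J_l$ gives

$$\limsup_{l\to\infty}\|x^{b_l+1}-\bar x\|^2\le\varepsilon^2\tau^2/2.$$

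But $\|x^{b_l+1}-x^{a_l}\|\ge\varepsilon\sum_{k\in J_l}\gamma_k\to\varepsilon\tau$ and $x^{a_l}\to\bar x$, a contradiction. $\square$

We return to Algorithm 1 and make the following assumption.

**(B)** *The sequence $\{x^k\}$ is infinite and bounded, (A) holds, and EMFCQ holds at each accumulation point of $\{x^k\}$.*

The quantities of Step 5 control the optimality residual.

**Lemma 2.4.** *Let (B) hold. Then $\|\lambda^k\|_1\le\beta_k$, and for each $\eta>0$ there is $C_\eta$ such that, for all $k$,*

$$\|L'(x^k,\lambda^k)\|+c_{\beta_k}(x^k,\lambda^k)\le\sqrt{e_k}+(1+\beta_k)(\eta+C_\eta e_k). \tag{16}$$

*Proof.* By induction on $k$, there are weights $\omega_j\ge0$ with sum one, carried by indices $j\le k$ with $\beta_j=\beta_k$, such that

$$\lambda^k=\sum_j\omega_j\mu^j,\qquad w^k=\sum_{j\text{ blocked}}\omega_jv^j,\qquad \ell_k\ge\sum_j\omega_j\|x^k-x^j\|+\sum_{j\text{ free}}\omega_j\|d^j\|. \tag{17}$$

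In particular, $\|\lambda^k\|_1\le\beta_k$.

For blocked $j$ we have $L'(x^j,\mu^j)=v^j$ and $c_{\beta_j}(x^j,\mu^j)=0$.

For free $j$, (6) gives $\|L'(x^j,\mu^j)\|\le\rho_2\|d^j\|$. Let $C$ bound $\|f'\|$ and all $\|g_i'\|$ at the iterates. By (3), $p(x^j)-t^j\le C\|d^j\|$. Hence (10) gives

$$c_{\beta_j}(x^j,\mu^j)\le-\Delta_j\le C(1+\beta_j)\|d^j\|.$$

Finally, $f'$, $g_i$, $g_i'$ and $p$ are bounded and uniformly continuous on bounded sets, uniformly in $i$. So there is $K_\eta$ such that, whenever $\|\mu\|_1\le\beta$,

$$\|L'(x^k,\mu)-L'(x^j,\mu)\|+|c_\beta(x^k,\mu)-c_\beta(x^j,\mu)|\le(1+\beta)(\eta+K_\eta\|x^k-x^j\|).$$

Both $L'$ and $c_\beta$ are affine in the multiplier. Averaging these estimates with the weights $\omega_j$ gives

$$\|L'(x^k,\lambda^k)-w^k\|+c_{\beta_k}(x^k,\lambda^k)\le(1+\beta_k)(\eta+C_\eta\ell_k)$$

for a suitable $C_\eta$, and (16) follows. $\square$

This estimate shows that the penalty parameter settles.

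**Lemma 2.5.** *Under (B), there are $k_0$ and $\beta$ such that $\beta_k=\beta$ for all $k\ge k_0$.*

*Proof.* Otherwise $\beta_k\to\infty$. At the iterations where the parameter increases,

$$e_k<1/\beta_k,\qquad \beta_k-\delta_1<\|\lambda^k\|_1\le\beta_k.$$

Along a subsequence of these iterations, $x^k\to\bar x$ and $\lambda^k/\beta_k\to\hat\lambda$ with $\|\hat\lambda\|_1=1$. Divide (16) by $\beta_k$, pass to the limit, and then let $\eta\to0$. This gives

$$\int g_i'(\bar x)\,d\hat\lambda=0,\qquad\int(p(\bar x)-g_i(\bar x))\,d\hat\lambda=0.$$

By the second equation, $\hat\lambda$ is supported in $I(\bar x)$, where $g_i(\bar x)\ge0$. The first equation then contradicts EMFCQ at $\bar x$. $\square$

Under (B) we now write $F=\psi_\beta$. For $k\ge k_0$, the values $F(x^k)$ decrease to a limit $F^*$, and each blocked iteration is a long step for $F$. Let $V>0$ bound $\|L'(x^k,\mu)\|$ for all $k$ and all $\|\mu\|_1\le\beta$. By (6) and (17),

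$$\|v^k\|\le V,\qquad\|w^k\|\le V,\qquad\|d^k\|\le V/\rho_1.$$

**Lemma 2.6.** *Under (B), $e_k\to0$.*

*Proof.* We first treat the free iterations. Suppose that $\|d^k\|\ge\varepsilon>0$ for infinitely many free $k$. For these $k$, $\Delta_k\le-\rho_1\varepsilon^2/2$, and the uniformity in (11) bounds $\gamma_k$ away from zero. Then $F(x^k)\to-\infty$, which is impossible. So $e_k=\|d^k\|\to0$ along the free iterations, if there are infinitely many. Together with (12), this also gives $s^k\to0$.

Fix $\eta>0$, and call $k$ *high* if $e_k>\eta$. Every sufficiently large high index is blocked and falls under Step 5(c).

Consider such an index. Write $w=w^{k-1}$, $v=v^k$ and $\tilde\ell=\ell_{k-1}+\|s^{k-1}\|$, so that $\tilde e_k=\|w\|^2+\tilde\ell$. If $\alpha_k=0$, then $e_k=\tilde e_k$. If $\alpha_k>0$, then $\langle w,v\rangle\le\tilde e_k/4$ and $\alpha_k\|v-w\|^2\le\tilde e_k/4$, whence

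$$e_k=\tilde e_k+\alpha_k\big(2\langle w,v\rangle-2\|w\|^2-\tilde\ell\big)+\alpha_k^2\|v-w\|^2\le\tilde e_k-\tfrac14\alpha_k\tilde e_k.$$

In both cases $\tilde e_k>\eta$. Put $h=\eta^2/(4\eta+64V^2)$. Two facts hold for all sufficiently large indices.

*First,* at a high index with $\alpha_k>0$,

$$e_k\le e_{k-1}+\|s^{k-1}\|-h\le e_{k-1}-3h/4.$$

*Second,* consider a string of consecutive high indices with $\alpha_k=0$. Along it $w^{k-1}$ is constant and $\langle w^{k-1},v^k\rangle>\eta/4$, so the string is an $\eta/(4V)$-drift. By Lemmas 2.1 and 2.3 it is finite, say $\{a,\dots,b\}$, and

$$e_b-e_{a-1}=\sum_{k=a}^b\|s^{k-1}\|\le\|s^{a-1}\|+V\sum_{k=a}^b\gamma_k\le h/4.$$

Thus, along a run of high indices, $e_k$ rises by at most $h/4$ over each maximal string and falls by at least $3h/4$ at each remaining index. The strings are finite and $e_k\ge0$, so the run must end.

Hence infinitely many indices are not high. After a sufficiently late one, the same two facts give $e_k\le\eta+h/4\le2\eta$ for all subsequent $k$. Since $\eta$ is arbitrary, $e_k\to0$. $\square$

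We can now prove the main result.

**Theorem 2.7.** *Let the sets $I_k$ be arbitrary closed sets satisfying (3). If Algorithm 1 stops, it does so at a KKT point. Otherwise, suppose that (A) holds, that $\{x^k\}$ is bounded, and that EMFCQ holds at its accumulation points. Then $\beta_k$ is eventually constant, $\{\lambda^k\}$ is bounded, and*

$$p(x^k)\to0,\qquad L'(x^k,\lambda^k)\to0,\qquad\int g_i(x^k)\,d\lambda^k\to0. \tag{18}$$

*In particular, every accumulation point of $\{(x^k,\lambda^k)\}$ is a KKT point of (P), and every accumulation point of $\{x^k\}$ is the primal part of one.*

*Proof.* The statements on termination, on $\beta_k$ and on the boundedness of $\{\lambda^k\}$ follow from Lemmas 2.2, 2.4 and 2.5. Lemma 2.6 and (16), with $\eta$ arbitrary, give

$$L'(x^k,\lambda^k)\to0,\qquad c_\beta(x^k,\lambda^k)\to0.$$

For large $k$ we have $1/e_k>\beta$, and the penalty parameter does not increase. So (9) forces $\|\lambda^k\|_1\le\beta-\delta_1$. By (4),

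$$\delta_1p(x^k)\le c_\beta(x^k,\lambda^k)\to0,\qquad \int g_i(x^k)\,d\lambda^k=\beta p(x^k)-c_\beta(x^k,\lambda^k)\to0.$$

This proves (18). The last assertions follow from continuity and the boundedness of $\{\lambda^k\}$. $\square$

Liu's theorem is obtained by starting Algorithm 1 at an iterate after which $I_k=T$.

The iterates are automatically bounded if $f$ is bounded below and $p$ has bounded level sets. This follows from the familiar observation that $p(x^k)+(f(x^k)-\inf f)/\beta_k$ is nonincreasing.

When the index sets are large enough, the modification eventually switches itself off.

**Corollary 2.8.** *Let (B) hold. Suppose that, for some $\varepsilon>0$ and all large $k$, $I_k$ contains every $i$ with $g_i(x^k)\ge p(x^k)-\varepsilon$. Then only finitely many iterations are blocked.*

*Proof.* Let $\hat\lambda^k$ be the restriction of $\lambda^k$ to $I_k$. By (4), the mass removed is at most $c_\beta(x^k,\lambda^k)/\varepsilon$, which tends to zero. So $L'(x^k,\hat\lambda^k)\to0$ and $c_\beta(x^k,\hat\lambda^k)\to0$.

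Integrating the constraints of (2) against $\hat\lambda^k$ and using (10), we get

$$\tfrac12\rho_1\|d^k\|^2\le-\Delta_k\le c_\beta(x^k,\hat\lambda^k)-\langle L'(x^k,\hat\lambda^k),d^k\rangle\to0.$$

Since also $p(x^k)\to0$, the omitted constraints are negative at the trial point of Step 3 for large $k$. At that point $p=p_k$, so the iteration is free. $\square$

For the next result we use the Łojasiewicz inequality [2, Theorem 3.1]. It states that near a critical point $\bar x$ of a continuous subanalytic function $F$ there are $\kappa\in[0,1)$ and $C>0$ with

$$|F(y)-F(\bar x)|^\kappa\le C\operatorname{dist}(0,\partial F(y)). \tag{19}$$

The result is stated in [2] for the limiting subdifferential, which equals (5) when $F=\psi_\beta$.

We collect the iterations into groups that behave like inexact proximal steps. The final summation is standard; see [4], and [20] for a related use of approximate subgradient inequalities.

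**Theorem 2.9.** *Let (B) hold, with arbitrary closed sets $I_k$ satisfying (3). Suppose that $f'$ and the $g_i'$ are Lipschitz on bounded sets, uniformly in $i$, and that $f$ and $p$ are subanalytic. Then $\{x^k\}$ converges to the primal part of a KKT point. The added assumptions hold, in particular, if $T$ is finite and the data are real analytic.*

*Proof.* By Theorem 2.7 it suffices to prove that $\{x^k\}$ converges. Consider only $k\ge k_0$. Below, $C$ denotes constants that do not depend on the iteration.

Let $X$ be a closed ball containing all points within distance $1+V/\rho_1$ of an iterate. Let $\Lambda>0$ be a Lipschitz constant of $L'(\cdot,\mu)$ on $X$ for all $\|\mu\|_1\le\beta$. For $y\in X$,

$$F(y)\ge L(y,\mu^k)\ge F(x^k)-c_\beta(x^k,\mu^k)+\langle L'(x^k,\mu^k),y-x^k\rangle-\tfrac\Lambda2\|y-x^k\|^2. \tag{20}$$

The remainder in (11) is now at most $\Lambda\gamma^2\|d^k\|^2/2$. Hence (7) holds for $\gamma\le\min\{1,(1-\sigma)\rho_1/\Lambda\}$, and the free step sizes are bounded away from zero. By (6) and (10), each free $k$ satisfies

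$$\|s^k\|^2+\|L'(x^k,\mu^k)\|^2+c_\beta(x^k,\mu^k)\le C\big(F(x^k)-F(x^{k+1})\big). \tag{21}$$

For blocked $k$, (13) and (20) give

$$\|x^{k+1}-y\|^2\le(1+\Lambda\gamma_k)\|x^k-y\|^2+2\gamma_k\big(F(y)-F(x^k)\big)+\|s^k\|^2. \tag{22}$$

*Groups.* Divide the iterations into consecutive groups. A group starting at $a$ ends at the first $b\ge a$ that is free or satisfies $\sum_{k=a}^b\gamma_k\ge1$. If some group never ends, then $\sum\|s^k\|<\infty$ and we are done. So assume that all groups are finite.

For a group $\{a,\dots,b\}$, put $D=F(x^a)-F(x^{b+1})$. Then $\sum_{k=a}^b\gamma_k\le2$ and $\sum_{k=a}^b\|s^k\|^2\le CD$. Iterating (22) with $y=x^a$ gives $\|x^k-x^a\|^2\le e^{2\Lambda}(4D+CD)$ for $a\le k\le b$. Adding the last step, we obtain

$$\|x^k-x^a\|\le C\sqrt D,\qquad a\le k\le b+1. \tag{23}$$

We claim that, for a constant $K>0$ independent of the group,

$$F(y)\ge F(x^a)-K\big(D+\|y-x^a\|^2\big),\qquad y\in X. \tag{24}$$

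If $b$ is free, this follows from (20) and (21) at $k=b$, together with (23). If $b$ is blocked, then the whole group is blocked and $\tau=\sum_{k=a}^b\gamma_k\in[1,2]$. Summing (22) gives

$$0\le\|x^a-y\|^2+\Lambda\sum_{k=a}^b\gamma_k\|x^k-y\|^2+2\tau\big(F(y)-F(x^a)+D\big)+CD,$$

and (23) again yields (24).

*Summation.* Let $y$ minimize $F(\cdot)+2K\|\cdot-x^a\|^2$ over the closed unit ball centered at $x^a$. Comparing with $x^a$ and using (24), we find

$$\|y-x^a\|^2\le D,\qquad F(x^a)-F(y)\le2KD.$$

For late groups $D<1$. Then $y$ is interior to the ball, so $\operatorname{dist}(0,\partial F(y))\le4K\sqrt D$.

The function $F$ is continuous and subanalytic. The accumulation points of $\{x^k\}$ form a compact set on which $F=F^*$, and they are critical for $F$ by Theorem 2.7 and (5). By a finite covering, (19) holds on a neighborhood of this set with one exponent $\kappa\in[1/2,1)$.

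For late groups $y$ lies in that neighborhood. With $G=F(x^a)-F^*$, we therefore have

$$G^\kappa\le|F(y)-F^*|^\kappa+(2KD)^\kappa\le C\sqrt D.$$

If $D>0$, concavity gives

$$G^{1-\kappa}-(G-D)^{1-\kappa}\ge(1-\kappa)DG^{-\kappa}\ge(1-\kappa)\sqrt D/C.$$

The left side telescopes over the groups, so the numbers $\sqrt D$ are summable. By (23), $\{x^k\}$ is a Cauchy sequence. $\square$

Lemma 2.3 also has a consequence for unconstrained nonsmooth minimization. Property (S) holds for all semismooth functions [14], which include the finite convex functions [12] and the locally Lipschitz semialgebraic functions [3]. The bisection of Lemma 2.2 produces a long step whenever $-v^k$ is a descent direction. This is so if $v^k$ is a nonzero gradient of $F$, or if $F$ is convex and $v^k\ne0$ is its subgradient of least norm.

**Corollary 2.10.** *Let $F$ have property (S), and let every step of an infinite sequence $\{x^k\}$ be long. If the sequence is bounded, then $0\in\partial F(\bar x)$ at each of its accumulation points. If $F$ is convex and has a minimizer, then the sequence is bounded and converges to a minimizer.*

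*Proof.* Suppose that $0\notin\partial F(\bar x)$ at an accumulation point. By separation and upper semicontinuity, there are a unit vector $u$ and $\varepsilon,r>0$ such that $\langle u,v\rangle\ge\varepsilon$ whenever $v\in\partial F(x)$ and $\|x-\bar x\|\le r$.

Start from any iterate within $r/2$ of $\bar x$. The steps taken until the sequence leaves the ball of radius $r$ form an $\varepsilon$-drift. By Lemma 2.3(i) the sequence does leave, so the duration is at least $r/(2\sup_k\|v^k\|)$. Such drifts start arbitrarily late, contrary to Lemma 2.3(ii).

In the convex case, (13) gives $\|x^{k+1}-y\|^2\le\|x^k-y\|^2+\|s^k\|^2$ for each minimizer $y$, and $\sum\|s^k\|^2<\infty$ by (12). So the sequence is bounded. Its accumulation points are minimizers, and taking one of them as $y$ proves convergence. $\square$

### 2.3. A counterexample for the unmodified algorithm

Liu's algorithm always moves along $d^k$. Its step size is the largest $\gamma\in\{1,\theta,\dots\}$ with

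$$\psi_{\beta_k}(x^k+\gamma d^k)\le\psi_{\beta_k}(x^k)+\sigma\gamma\Delta_k,$$

and it uses (9) with $e_k=\|d^k\|$ and $\lambda^k=\mu^k$. We adapt the narrow-valley mechanism of [1] to show that this algorithm does not tolerate even one omitted constraint per iteration.

Fix $n\ge2$, the parameters of the algorithm, and $\rho_2\ge\rho_1>0$. Put

$$\varepsilon=\frac{\sigma\rho_1}{8n\rho_2},\qquad M=\frac{2n\rho_2}{\beta_0^2},\qquad a(x)=\frac1n\sum_{j=1}^nx_j,\qquad h(x)=\max_jx_j-a(x),$$

and consider the problem with

$$f=0,\qquad g_i(x)=M\big(x_i-(1-\varepsilon)a(x)\big),\quad i\in T=\{1,\dots,n\}. \tag{25}$$

The origin is feasible, and EMFCQ holds everywhere with $z=-(1,\dots,1)$. The set

$$U=\{x\mid\varepsilon a(x)-h(x)>M\beta_0/\rho_1\}$$

is open and nonempty.

**Proposition 2.11.** *Apply Liu's algorithm to (25) from $x^0\in U$, with any matrices satisfying (A) for these $\rho_1,\rho_2$ and any index sets satisfying (3). If $I_k\ne T$ for all $k$, then $\{x^k\}$ converges to an infeasible point. If $I_k=I(x^k)$ and $H^k$ is a fixed matrix, this happens for almost every $x^0\in U$.*

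*Proof.* We have $\|g_i'\|\le M$ and $p(x)\ge\frac1n\sum_ig_i(x)=M\varepsilon a(x)$. Also $p(x^0)=M(h(x^0)+\varepsilon a(x^0))$. We show by induction that, as long as the index sets are proper subsets of $T$,

$$t^k>0,\qquad\beta_{k+1}=\beta_0,\qquad p(x^k)-p(x^{k+1})\ge2M\varepsilon\|s^k\|. \tag{26}$$

Assume (26) for all indices below $k$, and let $S=\sum_{j<k}\|s^j\|$. Since $a(x^k)\ge a(x^0)-S$,

$$2M\varepsilon S\le p(x^0)-p(x^k)\le M(h(x^0)+\varepsilon S).$$

Hence

$$S\le h(x^0)/\varepsilon,\qquad p(x^k)\ge M\big(\varepsilon a(x^0)-h(x^0)\big)>M^2\beta_0/\rho_1. \tag{27}$$

By (6), $\|d^k\|\le M\beta_0/\rho_1$. So $t^k\ge p(x^k)-M\|d^k\|>0$, and therefore $\|\mu^k\|_1=\beta_0$.

For $j\notin I_k$, the $j$th component of $H^kd^k=-\sum_i\mu_i^kg_i'$ equals $M(1-\varepsilon)\beta_0/n$. Thus

$$\|d^k\|\ge\frac{M\beta_0}{2n\rho_2}=\frac1{\beta_0},$$

and the penalty parameter does not change. The Armijo condition and (10) give

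$$p(x^k)-p(x^{k+1})\ge\frac{\sigma\rho_1}{2\beta_0}\|d^k\|\,\|s^k\|\ge2M\varepsilon\|s^k\|.$$

This proves (26). By (27), the path has finite length and its limit is infeasible.

Now let $I_k=I(x^k)$ and $H^k=H$. As long as the index sets are singletons, each step is one of the vectors $-\theta^j\beta_0H^{-1}g_i'$. So $x^k-x^0$ lies in a fixed countable set. A first tie between two constraints thus requires $x^0$ to lie in one of countably many translates of the hyperplanes $\{x_i=x_j\}$, $i\ne j$. Outside this null set, every $I_k$ is a singleton. $\square$

When $H=E$ in the last case, $d^k$ is exactly the direction $-v^k$ of Step 4. So changing to that direction is not enough: the step length has to change too.

## 3. Concluding remarks

We have modified Liu's SQP algorithm so that, under the remaining assumptions of his theorem, it converges globally for all index sets allowed by (3). The result extends to infinite compact families of constraints, and to convergence of the whole sequence under the added assumptions of Theorem 2.9. The essential change is the upper bound in (8), which keeps the method from descending too much on a short step.

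The results are qualitative. Blocked iterations are gradient steps and may be slow, and we prove no bound on their number. Larger working sets therefore remain useful for speed, but they are no longer needed for convergence.
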